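# A Short Proof and a Correction of the Compilation Theorem for Answer Set Programs with Generalized Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized atoms give a common form to aggregates, external atoms and related extensions of Answer Set Programming. For programs with atomic heads and bodies in disjunctive normal form, Alviano and Faber (2014) defined two rewritings into standard disjunctive programs, one for the FLP semantics and one for the supportedly stable (SFLP) semantics. Their compilation theorem states that both preserve answer sets. We give a short, self-contained proof of the FLP half, for the same rewriting and with no restriction on heads. The SFLP half is false as stated: one program with two rules refutes both of its directions. We replace the faulty rules and prove the corrected statement by the same method. It covers programs with bodies in disjunctive normal form and arbitrary heads, provided that each atom occurs in finitely many heads. For finite programs the corrected rewriting has polynomial size, and linear size if heads are atomic.

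## Introduction

In Answer Set Programming (ASP), a problem is described by a logic program whose answer sets represent its solutions. Practical languages allow conditions, such as aggregates and calls to external sources, whose truth depends on several atoms at once. These conditions are known as generalized atoms. A widely used semantics for them is FLP (Faber, Leone, and Pfeifer 2004), which rejects a model if its reduct has a smaller model. Alviano and Faber (2014) proposed the SFLP semantics, which considers only supported models, both as candidates and as grounds for rejection.

The main theorem of their paper (Theorem 4) concerns the elimination of generalized atoms. It applies to programs with atomic heads and bodies in disjunctive normal form (DNF). It asserts that, under either semantics, the answer sets of such a program correspond exactly to those of a compact standard program. Other ways of eliminating generalized atoms under FLP were found later, by Alviano, Faber, and Gebser (2015) for aggregates and by Redl (2018) for external atoms. They rely on saturation (Eiter and Gottlob 1995) and produce different programs.

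In this paper we give a short proof of the FLP half of the theorem. The original argument establishes three intermediate claims, one of them by deleting a maximal set of atoms, and compares reducts separately for the two directions. We need one case distinction and one comparison of reducts, which serves both directions. The only general fact used is that answer sets are supported, and we include its proof. The shape of the heads plays no role, so disjunctive rules and constraints are covered too.

The theorem cannot be proved in full, because **its SFLP half is false**. The SFLP rewriting can lose an answer set and can also create a spurious one. We show this by an example, and then prove the SFLP statement for a corrected rewriting with additional auxiliary atoms. As in the original, bodies must be in DNF and each atom may occur in only finitely many heads.

The next two sections recall the language and the two semantics. A section on properties then gives the criterion behind both proofs. The section on compilation contains the FLP proof, the counterexample and the correction, and the conclusion discusses related techniques.

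## Syntax and FLP Semantics

The definitions in this section and the next follow Alviano and Faber (2014).

### Syntax

An *interpretation* is a set of propositional atoms. A *literal* is an atom $a$, which is true in $I$ if $a\in I$, or a negated atom ${\sim}a$, which is true in $I$ if $a\notin I$. The complement of a literal $\ell$ is written $\bar\ell$. For a conjunction of literals $D$, we write $D^+$ and $D^-$ for the sets of atoms that occur in it positively and negatively.

**Definition 1.** A *generalized atom* is a Boolean function of interpretations that depends on finitely many atoms. A *rule* has the form $H\leftarrow A$. Its *head* $H$ is a finite, possibly empty set of atoms, written as a disjunction, and its *body* $A$ is a generalized atom. A *program* is a set of rules. It is *standard* if all its bodies are conjunctions of literals.

**Example 1.** Our running example is $P_0=\{a\leftarrow A;\ b\leftarrow B\}$, where
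$$A=({\sim}a\wedge{\sim}b)\vee(a\wedge b),\qquad B=a\wedge b.$$

### FLP Semantics

We write $I\models A$ if $A$ is true in $I$. An interpretation $I$ is a *model* of a program $P$, written $I\models P$, if it meets the head of every rule of $P$ whose body is true in $I$.

**Definition 2 (FLP Answer Sets).** The *reduct* $P^I$ consists of the rules of $P$ whose bodies are true in $I$. The set $FLP(P)$ consists of the models $I$ of $P$ such that no proper subset of $I$ is a model of $P^I$.

We will use reducts in the following form: $J\models P^I$ if and only if $J$ meets the head of every rule of $P$ whose body is true in *both* $I$ and $J$.

## SFLP Semantics

**Definition 3 (Supportedness).** A rule $H\leftarrow A$ *supports* an atom $a$ in $I$ if $I\models A$ and $H\cap I=\{a\}$. We write $I\models_s P$ if $I\models P$ and every atom of $I$ is supported in $I$ by a rule of $P$.

**Definition 4 (SFLP Answer Sets).** The set $SFLP(P)$ consists of the interpretations $I$ such that $I\models_s P$ and no proper subset $J$ of $I$ satisfies $J\models_s P^I$.

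**Example 2.** Among the subsets of $\{a,b\}$, the models of $P_0$ are $\{a\}$, $\{b\}$ and $\{a,b\}$. Both bodies are false in the first two, so only $\{a,b\}$ is supported. Since $P_0^{\{a,b\}}=P_0$, we obtain $SFLP(P_0)=\{\{a,b\}\}$.

Let $\models_{FLP}$ stand for $\models$, let $\models_{SFLP}$ stand for $\models_s$, and let $\mathcal F\in\{FLP,SFLP\}$. Rules with false bodies affect neither satisfaction nor support, so $I\models_{\mathcal F}P$ is equivalent to $I\models_{\mathcal F}P^I$. Therefore
$$I\in\mathcal F(P)\quad\text{iff}\quad\{J\subseteq I\mid J\models_{\mathcal F}P^I\}=\{I\}.\tag{1}$$

## Properties

The first property is well known.

**Proposition 1.** *If $I\in FLP(P)$, then $I\models_s P$.*

*Proof.* Let $a\in I$. Then $I\setminus\{a\}$ violates some rule of $P^I$. The body of this rule is true in $I$, and its head meets $I$ but not $I\setminus\{a\}$. Hence it supports $a$. ∎

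Let $V$ be the set of atoms occurring in $P$. Answer sets of either kind are supported, so they are subsets of $V$. The *contraction* of an interpretation $M$ is $M|_P=M\cap V$. The next proposition lists what has to be checked about a rewriting.

**Proposition 2.** *Let $Q$ be a program, and let $e$ map each $I\subseteq V$ to an interpretation with $e(I)|_P=I$. Suppose that:*

- **(A)** *every $M\in FLP(Q)$ equals $e(M|_P)$;*
- **(B)** *for each $I\subseteq V$, the contractions of the models $N\subseteq e(I)$ of $Q^{e(I)}$ are exactly the sets $J\subseteq I$ with $J\models_{\mathcal F}P^I$;*
- **(C)** *for each $I\subseteq V$, any such model $N$ with contraction $I$ equals $e(I)$.*

*Then $e$ and contraction are mutually inverse bijections between $\mathcal F(P)$ and $FLP(Q)$.*

*Proof.* By (B) and (C), the models of $Q^{e(I)}$ contained in $e(I)$ form the set $\{e(I)\}$ if and only if $\{J\subseteq I\mid J\models_{\mathcal F}P^I\}=\{I\}$. By (1), this says that $e(I)\in FLP(Q)$ if and only if $I\in\mathcal F(P)$. By (A), $Q$ has no other answer sets. ∎

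## Compilation

From now on, each body $A$ of $P$ comes with a fixed DNF $D_1\vee\dots\vee D_k$, where $k\ge1$. The atoms $A^T,A^{F_0},\dots,A^{F_k}$ are fresh.

### The FLP Rewriting

The standard program $rew^{FLP}(P)$ of Alviano and Faber (2014) contains
$$H\leftarrow A^T\tag{2}$$
for each rule $H\leftarrow A$ of $P$. For each body $A$ it also contains
$$A^T\vee\textstyle\bigvee D_i^-\ \leftarrow\ D_i^+,\ {\sim}A^{F_0}\qquad(1\le i\le k),\tag{3}$$
$$A^{F_i}\leftarrow\bar\ell,\ {\sim}A^T\qquad(1\le i\le k,\ \ell\text{ a literal of }D_i),\tag{4}$$
$$A^{F_0}\leftarrow A^{F_1},\dots,A^{F_k},\ {\sim}A^T.\tag{5}$$

**Definition 5.** With $A$ ranging over the bodies of $P$, the *expansion* of $I\subseteq V$ is
$$exp(I)=I\cup\{A^T\mid I\models A\}\cup\{A^{F_i}\mid I\not\models A,\ 0\le i\le k\}.$$

The original definition takes the auxiliary atoms from the rules (2) alone. This is an evident slip, as the original proof uses the expansion given here.

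The idea of the proof is as follows. If $A$ is true in $I$, the reduct for $exp(I)$ drops (4) and (5), and the rules (3) amount to "$A$ implies $A^T$". Together with (2), this gives back the rule $H\leftarrow A$. If $A$ is false in $I$, the reduct drops (2) and (3), just as $P^I$ drops $H\leftarrow A$.

**Theorem 1.** *Let $P$ be a program with bodies in DNF.*

1. *If $I\in FLP(P)$, then $exp(I)\in FLP(rew^{FLP}(P))$.*
2. *If $M\in FLP(rew^{FLP}(P))$, then $M|_P\in FLP(P)$ and $M=exp(M|_P)$.*

*Proof.* We apply Proposition 2 with $Q=rew^{FLP}(P)$ and $e=exp$.

*Condition (A).* Let $M\in FLP(Q)$ and $I=M|_P$. By Proposition 1, $M$ is supported, and in particular contains only atoms of $Q$. Fix a body $A$.

- Suppose $A^T\in M$. Some rule (3) supports $A^T$, so $D_i^+\subseteq I$ and $D_i^-\cap I=\emptyset$. Thus $I\models A$. The bodies of (4) and (5) are false, so none of $A^{F_0},\dots,A^{F_k}$ is in $M$.
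- Suppose $A^T\notin M$. If some $D_i$ were true in $I$, then $A^{F_i}$ would lack support, hence so would $A^{F_0}$, and $M$ would violate (3). Thus $I\not\models A$, and (4) and (5) put all of $A^{F_0},\dots,A^{F_k}$ in $M$.

Hence $M=exp(I)$.

*Conditions (B) and (C).* Fix $I\subseteq V$ and put $M=exp(I)$.

Let $N\subseteq M$ be a model of $Q^M$, and let $J=N|_P$. Suppose that $A$ is true in both $I$ and $J$, say $J\models D_i$. Then the body of (3) is true in $M$ and $N$, while $N$ avoids $D_i^-$. So $A^T\in N$, and by (2), $J$ meets $H$ for every rule $H\leftarrow A$ of $P$. This proves $J\models P^I$.

If $J=I$, the same argument shows that $N$ contains every atom $A^T$ of $M$. For each $A$ false in $I$, rules (4) and (5) put all of $A^{F_0},\dots,A^{F_k}$ in $N$. So $N=M$, which is (C).

Conversely, let $J\subseteq I$ be a model of $P^I$. Obtain $N$ from $M$ by deleting the atoms of $I\setminus J$ and every $A^T$ with $J\not\models A$. Consider a rule of $Q$ whose body is true in $M$ and $N$.

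- For (2), $A$ is true in $I$ and $J$, so $J$ meets $H$.
- For (3), $I\models A$ and $D_i^+\subseteq J$. Either $J$ meets $D_i^-$, or $J\models A$ and so $A^T\in N$.
- For (4) and (5), $I\not\models A$, so the head is in $M$ and was not deleted.

Thus $N\models Q^M$ and $N|_P=J$, which completes (B). ∎

### A Counterexample for the SFLP Rewriting

For programs with atomic heads, Alviano and Faber (2014) obtain $rew^{SFLP}(P)$ from $rew^{FLP}(P)$ by adding
$$A_1^T\vee\dots\vee A_n^T\leftarrow a\tag{6}$$
for each $a\in V$, where $A_1,\dots,A_n$ are the bodies of the rules with head $a$. The SFLP half of their theorem makes two claims:

1. If $I\in SFLP(P)$, then $exp(I)\in FLP(rew^{SFLP}(P))$.
2. If $M\in FLP(rew^{SFLP}(P))$, then $M|_P\in SFLP(P)$.

**Proposition 3.** *Both claims fail for the program $P_0$ of Example 1.*

*Proof (item 1).* By Example 2, $\{a,b\}\in SFLP(P_0)$. Its expansion is $\{a,b,A^T,B^T\}$, and the reduct of $rew^{SFLP}(P_0)$ for this expansion is
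$$\begin{array}{lll}
a\leftarrow A^T & A^T\leftarrow a & A^T\vee a\vee b\leftarrow{\sim}A^{F_0}\\
b\leftarrow B^T & B^T\leftarrow b & A^T\leftarrow a,b,{\sim}A^{F_0}\\
& & B^T\leftarrow a,b,{\sim}B^{F_0}.
\end{array}$$
The proper subset $\{a,A^T\}$ is a model of these rules, so the expansion is not an answer set. ∎

*Proof (item 2).* Let $M=\{a,A^T,B^{F_0},B^{F_1}\}$. The rules of $rew^{SFLP}(P_0)$ whose bodies are true in $M$ are
$$\begin{array}{lll}
a\leftarrow A^T & A^T\leftarrow a & A^T\vee a\vee b\leftarrow{\sim}A^{F_0}\\
B^{F_1}\leftarrow{\sim}b,{\sim}B^T & B^{F_0}\leftarrow B^{F_1},{\sim}B^T. &
\end{array}$$
They are satisfied by $M$. Any subset of $M$ that satisfies them contains $a$ and $A^T$ by the first line, and $B^{F_1}$ and $B^{F_0}$ by the second. So $M$ is an answer set, although $M|_{P_0}=\{a\}\notin SFLP(P_0)$. ∎

The cause is that (6) can derive $A^T$ when $A$ is false. The example also locates the gaps in the original proof. For item 1, that proof passes from a model of $P^I$ to a supported model contained in it, but $\{a\}$ contains none. For item 2, it asserts that deleting $a$ and $A^T$ leaves a model of the reduct, but here the deletion violates the disjunctive rule.

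### A Corrected SFLP Rewriting

We allow arbitrary heads again. We assume that each atom occurs in finitely many heads, as is already needed to write down (6).

**Definition 6.** Each rule $H\leftarrow A$ of $P$, atom $a\in H$ and disjunct $D_i$ of $A$ determine a *reason* $c$ for $a$. We put $A_c=A$ and use $c$ also for the conjunction
$$D_i\wedge\bigwedge_{b\in H\setminus\{a\}}{\sim}b.$$
Reasons that arise from different rules, atoms or disjuncts count as distinct. Given $J\subseteq I$, a reason $c$ is *active* if $I\models A_c$ and $J\models c$.

Thus an atom of $J$ is supported in $J$ by a rule of $P^I$ exactly when it has an active reason.

For each reason $c$ we take two fresh atoms $t_c$ and $u_c$. A model of the reduct will certify that $c$ is active by containing $t_c$ or by omitting $u_c$. The second option is needed when $c$ is false in $I$, for then $t_c$ is not in the candidate answer set and cannot be used. Let $S$ contain, for each reason $c$, the rules
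$$t_c\leftarrow c,\qquad b\leftarrow t_c\ \ (b\in c^+),\qquad \leftarrow t_c,b\ \ (b\in c^-),\tag{7}$$
$$u_c\leftarrow t_c,\qquad u_c\vee b\leftarrow\ \ (b\in c^+),\qquad u_c\leftarrow b\ \ (b\in c^-),\qquad u_c\leftarrow{\sim}A_c^T.\tag{8}$$
For each $a\in V$, with reasons $c_1,\dots,c_n$ ($n\ge0$), let $S$ also contain
$$t_{c_1}\vee\dots\vee t_{c_n}\leftarrow a,\ u_{c_1},\dots,u_{c_n}.\tag{9}$$
The corrected rewriting and its expansion are
$$rew^*(P)=rew^{FLP}(P)\cup S,$$
$$exp^*(I)=exp(I)\cup\{t_c\mid I\models c\}\cup\{u_c\mid c\text{ a reason}\}.$$
Each reason contributes a number of symbols linear in its length. For finite $P$, with bodies written in DNF, the size of $rew^*(P)$ is therefore polynomial in the size of $P$, and linear if heads are atomic.

**Theorem 2.** *Let $P$ be a program with bodies in DNF in which each atom occurs in finitely many heads.*

1. *If $I\in SFLP(P)$, then $exp^*(I)\in FLP(rew^*(P))$.*
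2. *If $M\in FLP(rew^*(P))$, then $M|_P\in SFLP(P)$ and $M=exp^*(M|_P)$.*

*Proof.* We apply Proposition 2 with $Q=rew^*(P)$ and $e=exp^*$.

First consider any interpretations $N\subseteq M$ with $N\models S^M$. A negation-free body that is true in $N$ is also true in $M$, so $N$ satisfies all negation-free rules of $S$. Hence (7) and (8) give
$$t_c\in N\ \Rightarrow\ N\models c,\qquad\qquad u_c\notin N\ \Rightarrow\ N\models c\text{ and }A_c^T\in M.\tag{10}$$
If moreover $N|_P=M|_P=I$, then (10) and the rules $t_c\leftarrow c$ and $u_c\leftarrow t_c$ give
$$t_c\in N\ \text{ iff }\ I\models c,\qquad\qquad u_c\in N.\tag{11}$$

*Condition (A).* No rule of $S$ has an atom $A^T$ or $A^{F_i}$ in its head, so the case distinction in the proof of Theorem 1 applies unchanged. The atoms $t_c$ and $u_c$ are determined by (11) with $N=M$.

*Conditions (B) and (C).* Fix $I\subseteq V$ and put $M=exp^*(I)$. The rules of $rew^{FLP}(P)$ do not mention $t_c$ or $u_c$, so what was shown about their reduct in the proof of Theorem 1 still holds.

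Let $N\subseteq M$ be a model of $Q^M$, and let $J=N|_P$. As before, $J\models P^I$. If $J=I$, then $exp(I)\subseteq N$ as before, and (11) gives $N=M$. This is (C).

To see that $J$ is supported, let $a\in J$. By (9), $a$ has a reason $c$ with $t_c\in N$ or $u_c\notin N$. By (10), $J\models c$, and $t_c\in M$ or $A_c^T\in M$. Either membership implies $I\models A_c$, so $c$ is active. Hence $J\models_s P^I$.

Conversely, let $J\subseteq I$ satisfy $J\models_s P^I$. Obtain $N$ from $M$ by making the deletions in the proof of Theorem 1, and by also deleting

- every $t_c$ such that $J\not\models c$, and
- every $u_c$ such that $c$ is active and $I\not\models c$.

As before, $N$ satisfies the reduct of $rew^{FLP}(P)$. It satisfies the reduct of (7) because $t_c\in N$ exactly when $c$ is true in both $I$ and $J$. The rules (8) need checking only if $u_c\notin N$. In that case $t_c\notin N$, $J\models c$ and $A_c^T\in M$, so $N$ satisfies the first three kinds of rule and the last is not in the reduct. Finally, each $a\in J$ has an active reason $c$. If $I\models c$ then $t_c\in N$, and otherwise $u_c\notin N$, so $N$ satisfies (9). Thus $N\models Q^M$ and $N|_P=J$, which completes (B). ∎

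## Conclusion

For programs with bodies in DNF, the FLP rewriting of Alviano and Faber (2014) is correct, whatever the heads. Its correctness follows from supportedness and a single comparison of reducts. Their SFLP rewriting is incorrect in both directions. Replacing (6) by (7)–(9) repairs it, provided that each atom occurs in finitely many heads. The other theorems of their paper are not used here.

Several ingredients come from earlier work. Proposition 2 is an elementary form of a familiar method, in which pairs $J\subseteq I$ are lifted to the larger alphabet. Pearce et al. (2002) use this method for nested programs. Its closest use is by Alviano, Faber, and Gebser (2015), whose extension of $J$ relative to $I$ corresponds to our sets $N$. Their proof concerns a rewriting of sums and also involves the components of a dependency graph, which are not needed here. Redl (2018) already eliminates DNF descriptions of external atoms from disjunctive programs under FLP, so our extension to disjunctive heads is new only for this particular rewriting. Reading $A^T$ as a label implied by $A$ is the idea of Plaisted and Greenbaum (1986). The rules (7) are the usual definition of a label for a conjunction, and (9) adapts the completion of Clark (1978). We are not aware of an earlier report of the failure in Proposition 3, or of a repair.

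Both theorems take the DNF as part of the input, and it can be exponentially larger than the aggregate it describes. A direct SFLP rewriting of aggregates, comparable to the FLP rewriting of Alviano, Faber, and Gebser (2015), is left for future work.
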